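\documentclass[11pt,reqno]{article}
\usepackage{amsmath,amssymb}
\usepackage{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newenvironment{proof}{\textsc{Proof:}}{\mbox{ } \hfill $\Box$ \vspace{2mm}}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lm}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\lo}{\lambda^{O}}

\title{\LARGE \sc When Does Annuitizing Only at the Safe Level Minimize the Probability of Lifetime Ruin in Every Market?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
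\maketitle

\begin{abstract}
An individual minimizes her probability of lifetime ruin by investing and by making irreversible purchases from a finite menu of life annuities. Her consumption, the payouts, and the prices may be random. Given a continuous safe level of wealth, we prove that buying nothing below that level is optimal in every semimartingale market if and only if each annuity can be super-replicated by cash and a notional annuity that pays her consumption and costs the safe level. If this condition holds, waiting is optimal path by path. If it fails, and there is no maximal age, we construct arbitrage-free markets in which waiting increases the probability of ruin by an arbitrarily large factor. For a menu of one immediate and one deferred annuity, both proportional to consumption and actuarially priced, the condition holds exactly when the cumulative payout yield of the immediate annuity over the deferral period is known in advance.
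\end{abstract}

\section{Introduction}

This paper concerns a retiree who must pay for a given stream of consumption, who trades in a risky market, and who can buy life annuities from a menu. She minimizes the {\it probability of lifetime ruin}, that is, the probability that her money runs out while she is alive. A recurring answer to this problem is the {\it safe-level rule}: buy no annuity until wealth is large enough to exclude ruin altogether. We determine the menus for which this rule is optimal regardless of the financial market.

\cite{yaari} showed that a utility maximizer without a bequest motive annuitizes fully. \cite{dbd} replaced most of his assumptions by a dominance argument and so identified what drives that conclusion. Within the utility framework, \cite{scott} makes the case for deferred annuities, and \cite{hmy} and \cite{habib} study when to buy them. Recent work on annuitization treats stochastic mortality \citep{bds} and misspecified life tables \citep{hy}.

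The ruin criterion of \cite{mr} and \cite{young} leads to very different advice. \cite{mmy} obtain the safe-level rule for immediate annuities. \cite{by} propose it for deferred annuities, in a theorem conditional on an inequality that they check numerically. They close with two assertions about a menu containing both kinds: the safe-level rule persists, and deferred annuities are never bought. \cite{wy} show that an option to surrender can overturn the rule. These three papers work with a geometric Brownian motion, deterministic annuity prices, and a variational inequality tailored to the contract. We know of no counterpart for the ruin criterion of the theorem of \cite{dbd}.

We supply such a counterpart, together with its converse. Say that one menu {\it covers} another if, at every date, each contract of the second can be super-replicated at its quoted price by saving and by purchases from the first. Menus are finite, purchases are irreversible, and securities trade without transaction costs. The safe level is continuous, and for the converse statements there is no maximal age. Our results are as follows.

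\begin{enumerate}
\item A menu with continuous, strictly positive prices is as good as another in every market if and only if it covers the other (Theorem \ref{thm:menus}).
\item The safe-level rule is optimal in every market if and only if the menu is covered by a notional annuity that pays the individual's consumption and costs the safe level (Theorem \ref{thm:safe}). In that case every strategy is dominated path by path. Jumps, incompleteness, borrowing constraints, and stochastic mortality are allowed.
\item Under actuarial pricing with a positive hazard rate, the condition is rigid. The menu must contain a contract proportional to consumption, and every other price must be non-decreasing relative to the price of that contract (Theorem \ref{thm:fair}).
\item With the prices of \cite{by} and no pending pension, both of their closing assertions hold in every market. A proportional premium loading, or uncertainty about future annuity yields, makes both false in some markets. A pending pension makes the first false in some markets but preserves the second (Sections 5 and 6).
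\end{enumerate}

The converse statements produce {\it some} market in which the rule fails. For deterministic menus, this can be the market of \cite{by} with an adapted drift in place of the constant one (Theorem \ref{thm:brown}). We do not decide whether the rule is optimal for an uncovered menu in one prescribed market.

Several of our tools come from elsewhere. Lemma \ref{lem:scale} is a pathwise form of the homogeneity that \cite{mmy} use to reduce dimension. The separation argument is in the style of \cite{ds}, and our dual constraint resembles the first-order condition of \cite{br}. Concentrating beliefs on a success event, as we do in Section 4.2, is close in spirit to quantile hedging \citep{fl}. We regard the reinvestment identity in Section 5.3 as actuarial folklore.

Section 2 sets up the model and treats the notional annuity. Section 3 proves a verification lemma and a dual description of covering. Section 4 contains the main theorems. Section 5 makes the condition explicit, Section 6 gives a numerical example, and Section 7 concludes.

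\section{Minimizing the Probability of Lifetime Ruin}

We first describe the individual, the annuities, and the markets. We then show that a partial purchase of an annuity proportional to consumption never helps.

\subsection{Financial model}

Let $(\Omega,\F,\mathbb F,\P)$ satisfy the usual conditions. All sums of money are measured in units of the riskless account, whose interest rate may be random. A {\it rate} is a non-negative, progressively measurable process with locally bounded paths. The individual consumes at a strictly positive rate $c$, net of any income she already owns.

Every process describes what happens as long as she is alive, and $\mathbb F$ carries information other than her death. Her time of death $\tau_d$ is a random variable such that
\begin{equation}\label{eq:life}
\tau_d<\infty \quad\text{and}\quad \P(\tau_d>s\mid\F_s)>0\quad\text{a.s., for every } s\ge0 .
\end{equation}
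We use (\ref{eq:life}) only in the converse statements.

A {\it contract} is a pair $(g,a)$. Here $g$ is the rate paid by one unit, and the price $a$ is adapted, right-continuous, and $[0,\infty]$-valued. An infinite price means that the contract is not for sale. A {\it menu} is a finite set of contracts $(g^i,a^i)$. It is {\it regular} if all its prices are finite, continuous, and strictly positive.

A {\it market} consists of three objects:
\begin{itemize}
\item an extension of the probability space, with a filtration $\mathbb G\supset\mathbb F$ that satisfies the usual conditions;
\item an $\R^d$-valued $\mathbb G$-semimartingale $R$ of cumulative excess returns;
\item possibly random sets $\Pi_s(x)\subset\R^d$ of positions allowed at wealth $x\ge0$, which contain $0$, increase with $x$, and satisfy $k\Pi_s(x)\subset\Pi_s(kx)$ for $k\ge1$.
\end{itemize}
Unconstrained trading, bans on borrowing or short sales, and bounds on leverage are all included. A {\it martingale density} is a strictly positive martingale $Z$ such that $ZR$ is a local martingale. A market that has one is {\it arbitrage-free}. We always take c\`adl\`ag versions of supermartingales.

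A {\it plan} from date $t$ lists the cumulative purchases $A^i$. These are finite, non-decreasing, right-continuous, and $\mathbb G$-adapted, with $A^i_{t-}=0$. The plan's outlay and income are
\[
K_s=\sum_i\int_{[t,s]}a^i\,dA^i,\qquad I_s=\sum_iA^i_sg^i_s,
\]
and we require $K$ to be finite. A {\it strategy} adds a predictable, $R$-integrable process $\pi$ of amounts invested. From a $\G_t$-measurable initial wealth $w\ge0$, wealth evolves as
\begin{equation}\label{eq:wealth}
W_s=w+\int_t^s\pi\,dR-K_s+\int_t^s(I-c)\,du .
\end{equation}

The time of ruin is $\tau=\inf\{s\ge t:W_s<0\}$. The strict inequality builds in the usual convention that zero wealth is not ruin when income covers consumption. The strategy is {\it admissible} if $\pi_s\in\Pi_s(W_{s-})$ on $(t,\tau]$ and $W_\tau\ge0$ on $\{\tau<\infty\}$, so that she cannot jump into debt. Trading and purchases stop at $\tau$. For a menu $\M$, put
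\[
\psi_\M(w,t)=\inf\P(\tau<\tau_d),
\]
with the infimum over admissible strategies that buy from $\M$. Conditioning on $\{\tau_d>t\}$ would only divide this quantity by a constant.

\subsection{The safe level and the matching annuity}

A {\it safe level} for $\M$ is a continuous, strictly positive, $\mathbb F$-adapted process $L$ with the following property. Starting at any stopping time with wealth at least $L$, the individual can avoid ruin forever by saving and buying from $\M$. We do not need $L$ to be minimal.

A {\it safe-level strategy} is an admissible strategy that buys nothing until wealth is at least $L$, and then switches to such a safe plan. Its earlier investments are unrestricted. Let $\psi_L\ge\psi_\M$ be the infimum of the probability of ruin over these strategies.

We call the contract $(c,L)$ the {\it matching annuity}, and we write $\Lm=\{(c,L)\}$. This menu is regular. The matching annuity need not belong to $\M$.

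\begin{lemma}\label{lem:scale}
In any market, consider an admissible $\Lm$-strategy with purchases $N$ and time of ruin $\tau$. Some safe-level strategy with the same initial data has a time of ruin $\tilde\tau\ge\tau$ a.s., with strict inequality on $\{\tau<\infty,\ N_\tau>0\}$. Consequently, $\psi_L=\psi_\Lm$.
\end{lemma}

\begin{proof}
For $n\ge2$, let $\theta_n=\inf\{s\ge t:N_s\ge1-1/n\}$. Let $J$ be the set of finite times in $\bigcup_n[t,\theta_n\wedge\tau]$. On $J$ we have $N_-<1$, and we define
\[
\tilde W_s=w+\int_t^s\frac{\pi}{1-N_-}\,dR-\int_t^sc\,du,\qquad H_s=\int_{[t,s]}(L-\tilde W)\,dN .
\]
Since $d[(1-N)\tilde W]=(1-N_-)\,d\tilde W-\tilde W\,dN$, comparison with (\ref{eq:wealth}) gives
\begin{equation}\label{eq:scale}
(1-N_s)\tilde W_s=W_s+H_s,\qquad (1-N_{s-})\tilde W_s=W_s+L_s\Delta N_s+H_{s-}.
\end{equation}
Let $\tau_L$ be the first time in $J$ at which $\tilde W\ge L$, with $\tau_L=\infty$ if there is none. Before $\tau_L$, the process $H$ is non-negative and non-decreasing. Hence $\tilde W\ge0$ on $J\cap[t,\tau_L]$ by the second identity.

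We claim that $J$ contains every finite $s\in[t,\tau_L\wedge\tau]$. If not, then $\tau_L=\infty$ and $\theta_n<s\le\tau$ for all $n$. Because $N_{\theta_2}\ge1/2$ and $\tilde W<L$ on $J$,
\[
0<H_{\theta_2}\le(1-N_{\theta_n})\tilde W_{\theta_n}\le\frac1n\max_{[t,s]}L\qquad\text{for all }n,
\]
which is impossible.

It follows that $\one_{(t,\tau_L\wedge\tau]}/(1-N_-)$ is locally bounded, so its product $\tilde\pi$ with $\pi$ is $R$-integrable. By (\ref{eq:scale}), $\tilde W_-\ge W_-/(1-N_-)$ on $(t,\tau_L\wedge\tau]$, and therefore $\tilde\pi\in\Pi(\tilde W_-)$.

Follow the safe-level rule with the portfolio $\tilde\pi$. If $\tau_L<\infty$, ruin never occurs. Otherwise $\tilde W\ge0$ on $[t,\tau]$, so $\tilde\tau\ge\tau$. If in addition $\tau<\infty$ and $N_\tau>0$, then $H_\tau>0$. Hence $\tilde W_\tau>0$ and $\tilde\tau>\tau$.

Conversely, a safe-level strategy has the same time of ruin as the $\Lm$-strategy that buys one unit on reaching $L$.
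\end{proof}

The question of whether the safe-level rule is optimal has thus become a comparison of the two menus $\Lm$ and $\M$.

\section{Covering One Menu by Another}

Throughout this section, $\N=\{(g^i,a^i)\}$ is a regular menu.

\subsection{Covers and deflators}

A {\it cash flow} $(K,I)$ from date $t$ is the outlay and income of a plan in some menu. An $\N$-plan with cash flow $(K',I')$ {\it covers} it if, almost surely,
\begin{equation}\label{eq:cover}
X_s\triangleq K_s-K'_s+\int_t^s(I'-I)\,du\ge0\qquad\text{for all }s\ge t .
\end{equation}
Thus $X$ is the cash reserve of someone who receives the premiums $K$, owes the income $I$, and buys only from $\N$.

We say that $\N$ covers the contract $(g,a)$ {\it at date} $t$ if an $\mathbb F$-adapted $\N$-plan covers the purchase of one unit at $t$ on the event $\{a_t<\infty\}$. We say that $\N$ {\it covers} $\M$ if it covers every contract of $\M$ at every date. This property involves neither the risky assets nor $\tau_d$.

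An $\N$-{\it deflator} from date $t$ is a non-negative supermartingale $(Y_s)_{s\ge t}$ such that $\E\int_t^\infty Y(c+\sum_ig^i)\,du<\infty$ and
\begin{equation}\label{eq:defl}
U^i_s\triangleq\E\Big[\int_s^\infty Yg^i\,du\,\Big|\,\G_s\Big]\le Y_sa^i_s\qquad\text{for all } i \text{ and } s\ge t .
\end{equation}

\subsection{Verification lemma}

\begin{lemma}\label{lem:verif}
Let $Y$ be an $\N$-deflator. Let $W$ be given by (\ref{eq:wealth}) with an $\N$-plan and with an arbitrary rate $f$ in place of $c$, and suppose that $W\ge0$ on $[t,\tau]$ for a stopping time $\tau$. Assume that either
\begin{enumerate}
\item $\pi=0$, or
\item $Y=Z\one_{[t,\zeta)}$ for a martingale density $Z$ and a stopping time $\zeta>t$.
\end{enumerate}
Then $\E\int_t^\tau Yf\,du\le\E[Y_tw]$.
\end{lemma}

\begin{proof}
We may assume that $\E[Y_tw]<\infty$. In case 1, set $Z=Y$ and $\zeta=\infty$. In both cases $M^i=U^i+\int_t^\cdot Yg^i\,du$ is a martingale and $U^i\le Za^i$. On $[t,\tau\wedge\zeta]$, the process
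\[
\Phi=ZW+\sum_iA^iU^i+\int_t^\cdot Zf\,du
\]
is non-negative, and $\Phi_t\le Y_tw$. Integration by parts gives
\[
d\Phi=W_-\,dZ+\pi\,(Z_-\,dR+d[Z,R])+\sum_iA^i_-\,dM^i+\sum_i(U^i-Za^i)\,dA^i .
\]
In case 2, $Z_-\,dR+d[Z,R]$ is the differential of a local martingale. In case 1 that term is absent, and we apply the Doob--Meyer decomposition to $Z$.

In either case, $\Phi-\Phi_t$ is a stochastic integral with respect to local martingales, minus a non-decreasing process. The integral is bounded below by the integrable variable $-\Phi_t$, so it is a supermartingale \citep{as}. Hence $\E\Phi_{s\wedge\tau\wedge\zeta}\le\E[Y_tw]$, and we let $s\to\infty$.
\end{proof}

\subsection{Cash flows that cannot be covered}

\begin{lemma}\label{lem:sep}
Suppose that no $\N$-plan covers the cash flow $(K,I)$. Then there is a bounded rate $\eta$, vanishing after some finite date, such that $Y_s=\E[\int_s^\infty\eta\,du\mid\G_s]$ is an $\N$-deflator and
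\begin{equation}\label{eq:sep}
\E\int_{[t,\infty)}Y\,dK<\E\int_t^\infty YI\,du .
\end{equation}
\end{lemma}

\begin{proof}
Write $F_s=\int_t^sI\,du-K_s$, and let $F^A$ be the same expression for an $\N$-plan $A$. Then $A$ covers $(K,I)$ if and only if $F^A\ge F$. By right-continuity, it is enough that this hold $\P\otimes ds$-a.e.

{\it Step 1: a closure property.} Let $h\le\infty$. Suppose that plans $A^n$ on $[t,h)$ satisfy $F^{A^n}\ge f^n$, that $f^n\to f$ a.e., and that $f^*=\sup_n|f^n|$ has locally integrable paths on $[t,h)$. We show that $F^A\ge f$ a.e.\ for some plan $A$ on $[t,h)$.

Fix $h'<h$. On $[t,h']$, let $m>0$ be a pathwise lower bound for the prices, and let $C$ be a pathwise upper bound for the payouts. With $|A|=\sum_iA^i$,
\[
m|A^n_s|\le f^*_s+C\int_t^s|A^n_u|\,du\qquad\text{for a.e. }s\le h'.
\]
Gronwall's inequality bounds $\int_t^{h'}|A^n|\,du$ uniformly in $n$. By monotonicity, $\sup_n|A^n_s|<\infty$ a.s.\ for every $s<h$.

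Every sequence of non-negative random variables has forward convex combinations that converge a.s.\ in $[0,\infty]$ \citep[Lemma A1.1]{ds}. By a diagonal argument, we may thus pass to convex combinations such that $A^n_s$ converges a.s.\ for all rational $s\in(t,h)$. Let $A$ be the right-continuous regularization of the limit, which is a plan.

If $s>t$ is a continuity point of $A$, then $dA^n\to dA$ weakly on $[t,s]$. Since the prices are continuous and the payouts locally bounded, $F^{A^n}_s\to F^A_s$. The same convex combinations of the $f^n$ still converge to $f$, so $F^A\ge f$ a.e.

{\it Step 2: a finite horizon.} There is a finite $h$ such that no plan on $[t,h)$ satisfies $F^A\ge F$ there. Otherwise, take such a plan for $h=t+n+1$ and stop its purchases at $t+n$. Step 1, with $h=\infty$ and $f^n_s=F_{s\wedge(t+n)}$, would then produce a cover.

{\it Step 3: separation.} Choose $\P'\sim\P$, with a bounded density, under which $K_h$ and the suprema over $[t,h]$ of $I$, $c$, $g^i$, and $a^i$ are integrable. In the space of predictable elements of $L^1(\P'\otimes ds)$ on $\Omega\times(t,h)$, consider those $f$ that satisfy $f\le F^A$ a.e.\ for some plan on $[t,h)$. They form a convex cone that contains all non-positive elements and does not contain $F_-$. The cone is closed: apply Step 1 along a subsequence with summable $L^1$ increments.

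The Hahn--Banach theorem gives a bounded predictable $\eta'\ge0$ such that
\[
\E'\int_t^h\eta'f\,ds\le0<\E'\int_t^h\eta'F\,ds
\]
for all $f$ in the cone. Set $\eta'=0$ after $h$ and $Y'_s=\E'[\int_s^\infty\eta'\,du\mid\G_s]$. Fubini's theorem and optional projection give
\[
\E'\int_t^h\eta'F\,ds=\E'\int_t^\infty Y'I\,ds-\E'\int_{[t,\infty)}Y'\,dK ,
\]
which proves (\ref{eq:sep}) under $\P'$. The same identity, applied to the purchase of one unit of contract $i$ at date $s$ on an event in $\G_s$, proves (\ref{eq:defl}) under $\P'$. Finally, let $D$ be the density process of $\P'$, and take $\eta=D\eta'$ and $Y=DY'$.
\end{proof}

\begin{lemma}\label{lem:agg}
If $\N$ covers $\M$, then in any market the cash flow of every $\M$-plan is covered by an $\N$-plan.
\end{lemma}

\begin{proof}
Suppose not, and take $Y$ from Lemma \ref{lem:sep}. Fix $(g,a)\in\M$, a date $s\ge t$, and an event $\Gamma\in\G_s$ on which $a_s<\infty$. Multiply the cover of $(g,a)$ at $s$ by $\one_\Gamma$. Its reserve is a non-negative wealth process with $w=a_s\one_\Gamma$, $\pi=0$, and $f=g\one_\Gamma$. Since $\Gamma$ is arbitrary, Lemma \ref{lem:verif} gives, for every constant $k$,
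\[
\E\Big[\int_s^\infty Y(g\wedge k)\,du\,\Big|\,\G_s\Big]\le Y_sa_s\qquad\text{on }\{a_s<\infty\}.
\]
By right-continuity, this holds for all $s$ outside a single null set.

Let $A$ be the purchases of this contract. The measure $dA$ does not charge $\{a=\infty\}$, so optional projection yields
\[
\E\int_t^\infty Y(g\wedge k)A\,du\le\E\int_{[t,\infty)}Ya\,dA .
\]
Letting $k\to\infty$ and summing over $\M$ contradicts (\ref{eq:sep}).
\end{proof}

\section{Characterization of the Safe-Level Rule}

We now show that a missing cover can always be exploited in some market. The idea is to turn the separating deflator into a traded asset.

\subsection{Comparison of menus}

\begin{thm}\label{thm:menus}
Let $\M$ be a menu, let $\N$ be a regular menu, and assume (\ref{eq:life}). The following are equivalent.
\begin{enumerate}
\item[(i)] $\N$ covers $\M$.
\item[(ii)] In every market, each admissible $\M$-strategy is a.s.\ ruined no later than some admissible $\N$-strategy with the same initial data.
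\item[(iii)] $\psi_\N(w,t)\le\psi_\M(w,t)$ for all $(w,t)$, in every unconstrained, arbitrage-free market with one risky asset.
\end{enumerate}
If (i) fails, there are a date $t$, an $\F_t$-measurable $w$, and $\beta>0$ such that, for every $\varepsilon>0$, some market as in (iii) satisfies
\begin{equation}\label{eq:gap}
\psi_\N(w,t)\ge\beta\qquad\text{and}\qquad\psi_\M(w,t)\le\varepsilon .
\end{equation}
The second bound is achieved by buying only at date $t$, without borrowing or short sales.
\end{thm}

\begin{proof}
Assume (i). Given an $\M$-strategy, keep its portfolio and replace its plan by the cover from Lemma \ref{lem:agg}, stopped at $\tau$. The new wealth is $W+X\ge W$ on $[t,\tau]$ and is continuous afterward. This proves (ii), and (ii) implies (iii).

It remains to prove (\ref{eq:gap}) when some $(g,a)\in\M$ is not covered at a date $t$.

{\it Step 1: a strictly positive deflator.} Lemma \ref{lem:sep}, in the filtration $\mathbb F$, gives a deflator $Y^1$ such that, with positive probability, $a_t<\infty$ and $\E[\int_t^\infty Y^1g\,du\mid\F_t]>Y^1_ta_t$. With $i$ ranging over $\N$, put
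\[
b=1+c+\sum_ig^i,\qquad m_s=1\wedge\min_i\min_{[t,s]}a^i,\qquad Y^0_s=\exp\Big(-2\int_t^s\frac bm\,du\Big).
\]
Then $Y^0$ decreases to $0$. Because $m$ is non-increasing,
\begin{equation}\label{eq:slack}
\int_s^\infty Y^0b\,du=-\frac12\int_s^\infty m\,dY^0\le\frac12m_sY^0_s .
\end{equation}
For $\delta>0$, the process $Y=Y^1+\delta Y^0$ is therefore a strictly positive deflator. It has the form $Y_s=\E[\int_s^\infty\eta\,du\mid\F_s]$ with a strictly positive rate $\eta$.

Fix $\delta$ small and $k$ large so that, with $g'=g\wedge kc$, the event
\begin{equation}\label{eq:Gamma}
\Gamma=\Big\{\E\Big[\int_t^\infty Yg'\,du\,\Big|\,\F_t\Big]>Y_ta_t\Big\}
\end{equation}
has positive probability. Set $\nu=1/(2k)$ and $\hat c=c-\nu g'$, so that $c/2\le\hat c\le c$.

{\it Step 2: the market.} For $s\ge t$, define
\[
V_s=\frac1{Y_s}\E\Big[\int_s^\infty Y\hat c\,du\,\Big|\,\F_s\Big],\qquad S^0_s=\frac{V_s}{V_t}\exp\Big(\int_t^s\frac{\hat c}{V}\,du\Big).
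\]
As a ratio of strictly positive supermartingales, $V$ is a semimartingale with $V>0$ and $V_->0$. We have
\begin{equation}\label{eq:V}
dV=V_-\,\frac{dS^0}{S^0_-}-\hat c\,ds .
\end{equation}
Since $YV+\int Y\hat c\,du$ is a martingale, $YS^0$ is a local martingale.

Let $\zeta-t$ be independent of $\F$ and exponential with parameter $\alpha\in(0,1]$. Let $\mathbb G$ be the smallest enlargement of $\mathbb F$ that satisfies the usual conditions and makes $\zeta$ a stopping time. The risky asset is a fund that defaults at $\zeta$. Its price is $1$ before $t$ and $S=S^0\one_{[t,\zeta)}$ afterward. Thus $dR=dS/S_-$ on $(t,\zeta]$, and $dR=0$ elsewhere.

The martingale with terminal value $\alpha^{-1}e^{\alpha(\zeta-t)}\eta_\zeta>0$ is given, for $s\ge t$, by
\[
Z_s=e^{\alpha(s-t)}Y_s\one_{\{s<\zeta\}}+\alpha^{-1}e^{\alpha(\zeta-t)}\eta_\zeta\one_{\{s\ge\zeta\}} .
\]
The process $ZS$ is the product of $YS^0$ and the independent martingale $e^{\alpha(s-t)}\one_{\{s<\zeta\}}$, so it is a local martingale. Hence $Z$ is a martingale density.

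Put $\hat Y=Z\one_{[t,\zeta)}$. For every $\mathbb F$-rate $f$, independence gives
\begin{equation}\label{eq:transfer}
\E\Big[\int_s^\infty\hat Yf\,du\,\Big|\,\G_s\Big]=e^{\alpha(s-t)}\one_{\{s<\zeta\}}\,\E\Big[\int_s^\infty Yf\,du\,\Big|\,\F_s\Big].
\end{equation}
In particular, $\hat Y$ is an $\N$-deflator in $\mathbb G$.

{\it Step 3: the upper bound.} Let $w=V_t+\nu a_t$ on $\Gamma$ and $w=2V_t$ off $\Gamma$. On $\Gamma$, buy $\nu$ units of $(g,a)$ at $t$ and hold $V_-$ in the fund. By (\ref{eq:V}), wealth before $\zeta$ equals $V+\nu\int_t^\cdot(g-g')\,du$. Off $\Gamma$, buy nothing and hold $2V_-$. Wealth before $\zeta$ is then $2V+\int_t^\cdot(2\hat c-c)\,du$.

In both cases $0\le\pi\le W_-$ and $\tau\ge\zeta$. Therefore
\[
\psi_\M(w,t)\le\P(\zeta<\tau_d)=\E\big[1-e^{-\alpha(\tau_d-t)^+}\big],
\]
which tends to $0$ with $\alpha$.

{\it Step 4: a lower bound that does not depend on $\alpha$.} By (\ref{eq:Gamma}),
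\[
\gamma\triangleq\E\Big[\one_\Gamma\Big(\int_t^\infty Yc\,du-Y_tw\Big)\Big]=\nu\,\E\Big[\one_\Gamma\Big(\int_t^\infty Yg'\,du-Y_ta_t\Big)\Big]>0 .
\]
Take any admissible $\N$-strategy, with time of ruin $\tau$. Multiply its wealth equation by $\one_\Gamma$ and apply Lemma \ref{lem:verif} to $\hat Y$. Together with (\ref{eq:transfer}), this gives $\E\int_\tau^\infty\hat Yc\,du\ge\gamma$.

Choose $h>t$ with $\E\int_h^\infty Yc\,du\le\gamma/2$, and let $\Xi=e^{h-t}\int_t^hYc\,du$. Then $\E[\Xi\one_{\{\tau<h\}}]\ge\gamma/2$. The variable $q=\P(\tau_d>h\mid\F_h)$ is strictly positive, so $\E(\Xi-Cq)^+\le\gamma/4$ for some constant $C$. Since $\zeta$ is independent of $\F$,
\[
\P(\tau<\tau_d)\ge\P(\tau<h<\tau_d)=\E[q\one_{\{\tau<h\}}]\ge\frac{\gamma}{4C}.
\]
The right side depends on neither $\alpha$ nor the strategy, and we take it as $\beta$.
\end{proof}

\begin{thm}\label{thm:safe}
Let $L$ be a safe level for the menu $\M$, and assume (\ref{eq:life}). The following are equivalent.
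\begin{enumerate}
\item[(i)] The matching annuity $(c,L)$ covers $\M$.
\item[(ii)] In every market, each admissible $\M$-strategy is a.s.\ ruined no later than some safe-level strategy with the same initial data.
\item[(iii)] $\psi_L=\psi_\M$ in every unconstrained, arbitrage-free market with one risky asset.
\end{enumerate}
If (i) fails, then (\ref{eq:gap}) holds with $\psi_L$ in place of $\psi_\N$, and the purchase that achieves it is made strictly below the safe level.
\end{thm}

\begin{proof}
Apply Theorem \ref{thm:menus} with $\N=\Lm$, and use Lemma \ref{lem:scale} and $\psi_\M\le\psi_L$. The purchase takes place on $\Gamma$, where $Y_tw<\E[\int_t^\infty Yc\,du\mid\F_t]\le Y_tL_t$.
\end{proof}

When these statements hold, we call the safe-level rule {\it universally optimal}.

\begin{remark}
Statement (ii) compares times of ruin directly. Under (i), the rule is therefore also optimal for any other criterion that favors later ruin. Examples are the expected lifetime spent after ruin and the worst-case probability of ruin over a family of equivalent priors.
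\end{remark}

\subsection{Markets driven by one Brownian motion}

For deterministic menus, the default in Step 2 can be dispensed with.

\begin{thm}\label{thm:brown}
Suppose that $\mathbb F$ is trivial, so that consumption, payouts, and prices are deterministic, and fix $\sigma>0$. In Theorems \ref{thm:menus} and \ref{thm:safe}, the markets in (iii) and (\ref{eq:gap}) may be restricted to those of the form
\[
dR_s=(\mu_s-r)\,ds+\sigma\,dB_s .
\]
Here $B$ is a Brownian motion, the excess drift $\mu_s-r\ge0$ is adapted to the filtration of $R$, and $R$ is independent of $\tau_d$. The strategy that achieves (\ref{eq:gap}) may now borrow.
\end{thm}

\begin{proof}
Take $Y=Y^1+\delta Y^0$, $g'$, $\nu$, and $\hat c$ from Step 1 above. Now $Y$ is deterministic, continuous, and strictly decreasing. Choose $t=t_0<t_1<\cdots\to\infty$ such that $Y_{t_j}-Y_{t_{j+1}}\le\frac\delta3Y^0_{t_{j+1}}$, and let $\bar Y=Y_{t_j}$ on $[t_j,t_{j+1})$. Then $Y\le\bar Y\le Y^1+\frac{4\delta}3Y^0$. By (\ref{eq:slack}), for $s\in[t_j,t_{j+1})$,
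\begin{equation}\label{eq:grid}
\int_s^\infty\bar Yg^i\,du\le\Big(Y^1_s+\frac{2\delta}3Y^0_s\Big)a^i_s\le Y_{t_{j+1}}a^i_s .
\end{equation}

Under a measure $\Q$, let $R/\sigma$ be a Brownian motion independent of $\tau_d$, and let $\mathbb G$ be its augmented filtration. Choose numbers $z_j$ so that $E_j=\{R_{t_j}-R_{t_{j-1}}>z_j\}$ has probability $Y_{t_j}/Y_{t_{j-1}}$. Let $\zeta$ be the first $t_j$ for which $E_j$ fails. Then $\Q(\zeta>s)=\bar Y_s/Y_t$. For $s\in[t_j,t_{j+1})$, inequality (\ref{eq:grid}) gives
\begin{equation}\label{eq:Qdefl}
\E^\Q\Big[\int_s^\zeta g^i\,du\,\Big|\,\G_s\Big]\le\frac1{Y_{t_{j+1}}}\int_s^\infty\bar Yg^i\,du\le a^i_s\qquad\text{on }\{s<\zeta\}.
\end{equation}
Put $w=\nu a_t+\E^\Q\int_t^\zeta\hat c\,du$. Since $\bar Y\ge Y$, (\ref{eq:Gamma}) shows that $\gamma\triangleq\E^\Q\int_t^\zeta c\,du-w>0$.

For an integer $n$ and $\alpha\in(0,1/2]$, define the physical measure by
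\[
\frac{d\P}{d\Q}=(1-\alpha)\frac{\one_{\{\zeta>t_n\}}}{\Q(\zeta>t_n)}+\alpha .
\]
Its density process is $D=(1-\alpha)D^0+\alpha$, in which $D^0_s=\Q(\zeta>t_n\mid\G_s)/\Q(\zeta>t_n)$. Within each grid interval, $D_s$ is a smooth non-decreasing function of the current increment of $R$. By Girsanov's theorem, $R$ has the stated form under $\P$, and $1/D$ is a martingale density.

For the upper bound, buy $\nu$ units of $(g,a)$ at $t$ and replicate $\int_t^\zeta\hat c\,du$ by martingale representation. Wealth is then at least $\E^\Q[\int_s^\zeta\hat c\,du\mid\G_s]\ge0$ on $[t,\zeta]$. Thus
\[
\psi_\M(w,t)\le\alpha+\P(\tau_d>t_n),
\]
which can be made arbitrarily small.

For the lower bound, (\ref{eq:Qdefl}) says that $D^{-1}\one_{[t,\zeta)}$ is an $\N$-deflator. By Lemma \ref{lem:verif}, every admissible $\N$-strategy satisfies
\[
\E^\Q\int_t^\infty c_s\one_{\{\tau<s<\zeta\}}\,ds\ge\gamma .
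\]
Fix a grid point $h>t$ with $\E^\Q\int_h^\infty c_s\one_{\{s<\zeta\}}\,ds\le\gamma/2$, and take $t_n\ge h$. On $[t,h]$, the process $D^0$ does not depend on $n$, and $D^0_s>0$ on $\{s<\zeta\}$. Hence, for a constant $C$ independent of $n$ and $\alpha$,
\[
\E^\Q\int_t^h\big(c_s\one_{\{s<\zeta\}}-CD^0_s\big)^+ds\le\frac\gamma4 .
\]
Since $D^0\le2D$, it follows that
\[
\frac\gamma4\le C\int_t^h\E^\Q\big[D^0_s\one_{\{\tau<s\}}\big]\,ds\le2C(h-t)\,\P(\tau<h).
\]
Multiplying by $\P(\tau_d>h)>0$ gives a positive lower bound for $\psi_\N(w,t)$ that does not depend on $n$ or $\alpha$. When $\N=\Lm$, (\ref{eq:Qdefl}) also shows that $w<L_t$.
\end{proof}

\section{Deferred and Other Life Annuities}

In this section, we turn the covering condition into conditions on prices.

\subsection{Actuarial prices}

Let $\xi$ be a strictly positive $\mathbb F$-martingale, the insurer's state-price density. Let $\lo$ be a strictly positive rate, the hazard rate used in pricing. For a rate $f$, write
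\[
p_s=\exp\Big(-\int_0^s\lo\,du\Big),\qquad\Lambda=\xi p,\qquad v^f_s=\frac1{\Lambda_s}\E\Big[\int_s^\infty\Lambda f\,du\,\Big|\,\F_s\Big].
\]
We call $\M=\{(g^i,a^i)\}$ {\it actuarially priced} if $a^i=v^{g^i}$ for all $i$. As part of this definition, we require that $\E\int_0^\infty\Lambda(c+\sum_ig^i)\,du<\infty$, that $\ell\triangleq v^c$ and the $a^i$ be continuous, and that $\sum_ia^i>0$ at all times. Define the relative prices $\kappa^i=a^i/\ell$.

\begin{thm}\label{thm:fair}
Let $\M$ be actuarially priced, with safe level $L$, and assume (\ref{eq:life}). The safe-level rule is universally optimal if and only if $L=\ell$ and every $\kappa^i$ has non-decreasing paths. In that case, almost surely, some contract of $\M$ pays a constant positive multiple of $c$ at almost all times.
\end{thm}

\begin{proof}
Suppose that $\kappa^i$ is non-decreasing. Both $\Lambda\ell+\int\Lambda c\,du$ and $\kappa^i\Lambda\ell+\int\Lambda g^i\,du$ are martingales. Integration by parts shows that $\int\Lambda\,(\ell\,d\kappa^i+(g^i-\kappa^ic)\,du)$ is a continuous local martingale of finite variation. Therefore
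\begin{equation}\label{eq:kappa}
\ell\,d\kappa^i=(\kappa^ic-g^i)\,ds .
\end{equation}
If also $L=\ell$, then holding $\kappa^i_s$ matching annuities at each time $s\ge t$ covers contract $i$ at $t$, with reserve $0$. This proves sufficiency.

For necessity, we begin with a general observation. Let $f$ be $c$ or one of the $g^i$. Suppose that $X=x-K+\int_t^\cdot(I-f)\,du$ is non-negative, for an $\mathbb F$-adapted plan in contracts with prices $a^j\ge v^{g^j}$. Integration by parts shows that
\[
\Phi=\Lambda X+\Lambda\sum_jA^jv^{g^j}+\int_t^\cdot\Lambda f\,du+\int_t^\cdot\Lambda\lo X\,du+\sum_j\int_{[t,\cdot]}\Lambda(a^j-v^{g^j})\,dA^j
\]
is a non-negative local martingale with $\Phi_t=\Lambda_tx$. By Fatou's lemma, $\Phi_s$ dominates the $\F_s$-conditional expectation of the terminal values of the last three terms. Thus $x\ge v^f_t$.

If $x=v^f_t$, the last two terms vanish, and $\Phi$ equals the martingale $\E[\int_t^\infty\Lambda f\,du\mid\F_s]$. Since $\lo>0$, this gives
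\begin{equation}\label{eq:rigid}
X=0,\qquad(a^j-v^{g^j})\,dA^j=0,\qquad\sum_jA^jv^{g^j}=v^f\qquad\text{on }[t,\infty).
\end{equation}

Applied to the safe plan, with $f=c$ and $x=L_t$, the observation gives $L\ge\ell$. Now suppose that contract $i$ is covered at $t$ by purchases $N$ of the matching annuity. Then (\ref{eq:rigid}) gives
\begin{equation}\label{eq:N}
N=\kappa^i\ \text{ on }[t,\infty),\qquad(L_t-\ell_t)\,\kappa^i_t=0 .
\end{equation}
If the rule is universally optimal, (\ref{eq:N}) holds for all $i$ and $t$. Each $\kappa^i$ is then non-decreasing, and $L=\ell$ because $\sum_i\kappa^i>0$.

Finally, apply (\ref{eq:rigid}) to the safe plan from date $0$ to obtain $\sum_iA^i\kappa^i=1$. Every term is non-decreasing, hence constant. On each path some term is positive, and for that index $\kappa^i$ is constant. By (\ref{eq:kappa}), $g^i=\kappa^ic$ a.e.
\end{proof}

\begin{remark}
Under the conditions of Theorem \ref{thm:fair}, the improvement is explicit. A plan $A$ is covered by $N=\sum_iA^i\kappa^i$. So the individual should cancel her purchases and invest $\pi/(1-N_-)$ until she reaches the safe level. By Lemma \ref{lem:scale}, she lasts strictly longer on every path on which the original strategy paid a premium and was then ruined.
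\end{remark}

\begin{remark}\label{rem:yield}
For deterministic data, (\ref{eq:kappa}) always holds. Thus $\kappa^i$ is non-decreasing if and only if $g^i\ell\le c\,a^i$ a.e. In words, no contract may offer a higher current yield than the matching annuity. This holds when $g^i/c$ is non-decreasing, as for deferred and escalating annuities. It fails when $g^i/c$ is non-increasing and not a.e.\ constant, as for temporary annuities, or for level nominal annuities held against inflating consumption.
\end{remark}

\subsection{Random annuity prices}

Consider an immediate annuity that pays $c$ and a deferred annuity that pays $c\one_{[T,\infty)}$. Let $\bar a=\ell/c$ be the price of one unit of immediate income, so that $1/\bar a$ is the payout yield.

\begin{cor}\label{cor:random}
Suppose that this menu is actuarially priced, let $L=\ell$, and assume (\ref{eq:life}). The safe-level rule is universally optimal if and only if $\int_0^Tds/\bar a_s$ is $\F_0$-measurable.
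\end{cor}

\begin{proof}
Let $\kappa$ be the relative price of the deferred annuity, which equals $1$ from time $T$ on. If $\kappa$ is non-decreasing, then (\ref{eq:kappa}) gives $\kappa_0=\exp(-\int_0^Tds/\bar a_s)$.

Conversely, suppose that the integral is $\F_0$-measurable. Then $N_s=\exp(-\int_s^Tdu/\bar a_u)$ is adapted, and $N\Lambda\ell$ is a local martingale on $[0,T]$. It is dominated by the martingale $\E[\int_0^\infty\Lambda c\,du\mid\F_s]$, so it is a martingale. It has the same value at $T$ as the martingale $\kappa\Lambda\ell$. Hence $\kappa=N$ on $[0,T]$, and $\kappa$ is non-decreasing.
\end{proof}

One might expect the rule to be restored when the individual can hedge interest-rate and longevity risk at the insurer's own prices. The next result shows that it is not.

\begin{prop}\label{prop:hedge}
In the setting of Theorem \ref{thm:fair}, suppose that $L=\ell$ and that the relative price $\kappa$ of some contract $(g,a)$ is not a.s.\ non-decreasing. Let $R'$ be any vector of $\mathbb F$-semimartingale returns such that $\xi R'$ is a local martingale. Then (\ref{eq:gap}) holds at $t=0$, with $\psi_L$ in place of $\psi_\N$, in arbitrage-free markets that consist of $R'$ and one further asset.
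\end{prop}

\begin{proof}
Let $\theta=n\wedge\inf\{s:p_s\ell_s\le1/n\}$ and $0<\delta<1/(2n^3)$. For $s<u$, define
\[
\varphi(s,u)=\delta\,\one_{\{\kappa_s>\kappa_u,\ \lo_s>1/n,\ u<\theta\}} .
\]
Since $\kappa$ is continuous, we can fix $n$ so large that $\varphi$ is not a.e.\ zero. Using an optional projection in the first formula, put
\[
\chi^+_s=\frac1{\xi_s}\E\Big[\int_s^\infty\xi_u\varphi(s,u)\,du\,\Big|\,\F_s\Big],\qquad
\chi^-_u=\int_0^u\varphi(s,u)\,ds,\qquad
H=1+\int_0^\cdot\frac{\chi^+-\chi^-}{p\ell}\,du .
\]
Both $\chi^\pm$ lie in $[0,\delta n]$ and vanish after $\theta$. Hence $|H'|\le\delta n^2$ and $1/2<H<3/2$. Moreover, $H'\le0$ where $\lo\le1/n$. It follows that $H'<\lo H$, so $G=pH$ has a strictly negative derivative.

Let $Y=\xi G$. For $f=c$ or $f=g$, Fubini's theorem gives
\[
\E\Big[\int_s^\infty Yf\,du\,\Big|\,\F_s\Big]-Y_sv^f_s=\E\Big[\int_s^\infty\xi\,\frac{v^f}{\ell}\,(\chi^+-\chi^-)\,du\,\Big|\,\F_s\Big].
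\]
For $f=c$, the right side equals $-\E[\int_s^\infty\int_0^s\xi_u\varphi(s',u)\,ds'\,du\mid\F_s]\le0$. So $Y$ is a strictly positive $\Lm$-deflator. For $f=g$ and $s=0$, the right side has expectation
\[
\E\iint_{s<u}\xi_u\,\varphi(s,u)\,(\kappa_s-\kappa_u)\,ds\,du>0 .
\]
The terms are integrable because $\xi\kappa\le n\Lambda a$ before $\theta$. Hence the event (\ref{eq:Gamma}) has positive probability for large $k$.

Now carry out Steps 2--4 of the proof of Theorem \ref{thm:menus} with this $Y$, but with the density $Z=\xi D$, in which
\[
D_s=e^{\alpha s}G_s\one_{\{s<\zeta\}}-\alpha^{-1}e^{\alpha\zeta}G'_\zeta\one_{\{s\ge\zeta\}} .
\]
Conditionally on $\F$, the process $D$ is a strictly positive martingale with $D_0=1$. Hence $Z$ is a martingale and $ZR'$ is a local martingale. Before $\zeta$, we have $Z_s=e^{\alpha s}Y_s$ as in Step 2. Thus $Z$ is a martingale density for the fund and $R'$ together, and both bounds follow as before.
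\end{proof}

\subsection{Quoted prices}

Prices that include loadings need not come from any one hazard rate. In this subsection, $\mathbb F$ is trivial, amounts are undiscounted, and the interest rate $r$ and the consumption rate $c$ are constant. The menu contains an immediate annuity at price $\bar a_s$ per unit of income. For $s<T$, it also contains an annuity deferred to $T$, at price $\bar a^T_s$. The safe level is $c\,\bar a_s$.

\begin{cor}\label{cor:quote}
Assume (\ref{eq:life}). Suppose that $\bar a$ is positive, bounded, and continuously differentiable, and that the immediate annuity earns at least the riskless rate: $\bar a'+1\ge r\bar a$. The safe-level rule is universally optimal if and only if
\begin{equation}\label{eq:quote}
\bar a^T_t\ge\bar a_t\exp\Big(-\int_t^T\frac{ds}{\bar a_s}\Big)\qquad\text{for all }t<T .
\end{equation}
\end{cor}

\begin{proof}
At time $t$, buy $\exp(-\int_t^Tds/\bar a_s)$ units of immediate income, and spend all payments before $T$ on more of it. The holding grows at rate $1/\bar a$ and reaches one unit at $T$. Thus (\ref{eq:quote}) provides a cover.

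Conversely, $Y_s=e^{rs}\bar a_s^{-1}\exp(-\int_0^sdu/\bar a_u)$ is non-increasing, and
\[
\int_s^\infty Y_ue^{-ru}\,du=\exp\Big(-\int_0^s\frac{du}{\bar a_u}\Big)=Y_se^{-rs}\bar a_s .
\]
So $Y$ is an $\Lm$-deflator. If the deferred annuity is covered at $t$, then Lemma \ref{lem:verif} gives $Y_te^{-rt}\bar a^T_t\ge\int_T^\infty Y_ue^{-ru}\,du$, which is (\ref{eq:quote}).
\end{proof}

\section{Numerical Example}

We take $r=\lo=0.02$, as in \cite{by}, with a constant rate of consumption. No parameters are needed for the risky asset, and the individual's own mortality need only satisfy (\ref{eq:life}).

\medskip\noindent{\it No loading and no pension.} Here $\bar a=25$ and $\bar a^T_t=25e^{-0.04(T-t)}$, so (\ref{eq:quote}) is an equality. In every market, it is optimal to buy no deferred annuity and to wait until wealth reaches $25c$.

\medskip\noindent{\it A loading of $10\%$ on both contracts.} Now $\bar a=27.5$, and $r\bar a<1$. At $t=0$ we obtain the following values.

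\begin{center}
\begin{tabular}{c|c|c|c}
$T$ & Deferred price & Right side of (\ref{eq:quote}) & Deferred loading needed for (\ref{eq:quote})\\ \hline
$5$ & $22.52$ & $22.93$ & $12.0\%$\\
$20$ & $12.36$ & $13.29$ & $18.3\%$
\end{tabular}
\end{center}

Condition (\ref{eq:quote}) fails because each reinvested payment incurs the loading again. By Theorem \ref{thm:brown}, there is an adapted drift for which buying a deferred annuity below the safe level beats every strategy that uses only immediate annuities.

\medskip\noindent{\it A pending pension and no loading.} Let consumption be $1.5$, with a pension of $1$ that starts at $T=5$. Reinvestment still covers the deferred annuity by the immediate one. By Theorem \ref{thm:menus}, the deferred annuity is therefore unnecessary in every market. However, neither contract is proportional to net consumption, which falls from $1.5$ to $0.5$. By Theorem \ref{thm:fair}, waiting for the safe level in equation (6.1) of \cite{by} is not universally optimal.

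\section{Summary and Conclusions}

For finite menus of irreversible annuities, a continuous safe level, and no maximal age, we characterized when the safe-level rule minimizes the probability of lifetime ruin in every market. The rule has two sources. A partial purchase of an annuity proportional to consumption can be outdone by scaling up the portfolio, and a covered contract adds nothing to that annuity. Any uncovered contract is worth buying below the safe level in some arbitrage-free market.

This limits how far the ruin criterion alone can explain the low demand for deferred annuities. With level net consumption, deterministic actuarial prices, and an immediate annuity on offer, the explanation holds in every market and for every lifetime distribution. With a common loading as in Section 6, or with an uncertain cumulative annuity yield, it depends on the financial market. Finding the optimal purchases from an uncovered menu in a given market is a separate control problem, which we have not addressed.

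\end{document}
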